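# Stable Cost Function Market Makers and the Glivenko–Cantelli Property

Claude

*Autonomous unpublished manuscript*

We characterize the infinite families of random variables whose expectations a market maker with bounded loss can elicit *stably*. Stability means that, for each belief, once little expected profit remains in the market, all prices in the family are uniformly close to that belief's expectations. Suppose the outcome space is standard Borel, the family is uniformly bounded and pointwise separable, beliefs are unrestricted, and the market may sell additional securities. Then a stable market maker with bounded loss exists if and only if the family is a universal Glivenko–Cantelli class. When it is, any positive subsidy suffices. When it is not, no mechanism paying on the realized outcome is stable, even with unbounded payments. For bounded payments on any countably generated outcome space, we also give a necessary and sufficient condition covering arbitrary sets of beliefs and arbitrary uniformly bounded families. As an application, a set of beliefs on $[0,1]$ that is invariant under Lebesgue-measure-preserving relabelings can be stably elicited in total variation exactly when none of its members has a singular continuous part.

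General Terms: Theory, Economics

Additional Key Words and Phrases: Prediction markets, scoring rules, uniform laws of large numbers

## 1. INTRODUCTION

An automated market maker pays traders to correct its prices [Hanson 2003]. Its sponsor relies on a simple inference: if informed traders have almost stopped trading, the prices must be almost right. For a finite outcome space and a continuous, strictly convex regularizer, as in the usual instances of the framework of Abernethy et al. [2013], compactness justifies this inference.

Chen, Ruberry, and Wortman Vaughan [2013] extended cost function market makers to measurable outcome spaces. Their aim was to elicit infinitely many expectations at once, up to an entire distribution, at bounded cost. By admitting beliefs without densities, they avoided an impossibility theorem of Gao and Chen [2010] and obtained bounded loss on $[0,1]$. Their theory describes the form of an incentive compatible cost function. It leaves open which infinite families of expectations a bounded subsidy can buy.

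Exact incentive compatibility does not settle this question, because the sponsor's inference can fail in infinite dimensions. Consider the market on $[0,1]$ that is regularized by the integral of the squared distribution function. Suppose a trader is certain that the outcome is $1/2$, while the market is certain that it is $1/2+\eta$. The security on $(1/2,1]$ is then offered at one dollar and is worth nothing. Yet the profit available to the trader can be as small as $\eta$. An arbitrarily small fee can therefore leave a price completely wrong.

We call a market *stable* for a family $S$ of securities if this cannot happen. For each belief and each desired accuracy, there must be a positive level of remaining profit below which all prices in $S$ have that accuracy. We determine when stable markets exist.

Our main result, Theorem 2, concerns unrestricted beliefs. Let $S$ be a uniformly bounded, pointwise separable family on a standard Borel space. Then

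> *a stable market maker with bounded loss exists for $S$ if and only if $S$ is a universal Glivenko–Cantelli class,*

that is, if and only if sample averages converge uniformly over $S$ under every distribution. An informed trader, one realized outcome, and one dollar can thus reveal the same families of expectations as an unlimited sample. The positive direction covers intervals, boxes, halfspaces, and balls in $\mathbb R^d$, for discrete, continuous, and singular beliefs at once. The negative direction covers the convex subsets of the plane and the binary digits of a real number. It applies to every menu of contracts on the outcome, with no assumption of bounded loss or of measurable dependence on reports.

The positive direction comes from Theorem 1, which characterizes stable elicitation with bounded payments for *any* set of beliefs and *any* uniformly bounded family on a countably generated space. We also apply this theorem to the family of all events. There we construct stable markets for all beliefs that are sums of densities with respect to countably many fixed reference measures, which need not be $\sigma$-finite (Theorem 4).

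Chen et al. [2013] restricted their practical market on $[0,1]$ to beliefs made of atoms and a density. We show that this is the largest set of beliefs that is invariant under measure-preserving relabelings and can be stably elicited on all events (Theorem 5).

Our markets sell securities outside $S$ and may quote a bid–ask spread on some portfolios. The profit level required for a given accuracy depends on the belief. Section 3.4 shows that none of these features can be removed in general. We make no claim of computational efficiency.

*Other Related Work.* Dudík et al. [2021] design fast interval markets and obtain constant loss by reducing liquidity at finer resolutions. Hossain et al. [2024] relate the running time of combinatorial markets to VC dimension. Guarantees that are uniform over beliefs correspond to uniformly convex regularizers, whose existence is tied to online learning [Srebro et al. 2011; Gatmiry et al. 2024]. Such guarantees already fail for intervals. Our belief-by-belief requirement resembles the calibration of surrogate losses [Steinwart 2007].

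The closest impossibility result we know is due to Steinwart and Ziegel [2021]. They show that, when the space of measures is infinite dimensional, a bounded strictly proper *kernel* score assigns arbitrarily small divergence to some mutually singular pairs. On an uncountable standard Borel space, our Theorem 6 gives this for *every* proper scoring rule with finite truthful expected scores, and with one member of the pair held fixed. Statistical counterparts of our total variation results are due to Devroye and Györfi [1990] and Barron et al. [1992].

We use van Handel's [2013] structure theorem for universal Glivenko–Cantelli classes. Our regularizers adapt ideas from the theory of locally uniformly rotund norms: sums of squares of convex functions and the duality between rotundity and smoothness [Deville et al. 1993], continuity up to a countable partition [Moltó et al. 1997, 2006], and localization by slices [Orihuela et al. 2012]. The impossibility proof uses the fusion technique familiar from Silver forcing.

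*Organization.* Section 2 defines the economic properties. Section 3 proves the two characterizations. Section 4 gives an explicit market for intervals and treats the family of all events. Section 5 turns to scoring rules.

## 2. THE ECONOMICS OF STABLE ELICITATION

### 2.1. Cost Function Market Makers

Throughout, $(\Omega,\mathcal F)$ is a measurable space whose $\sigma$-algebra is generated by a countable algebra $\mathcal A$. Let $\mathbf B$ be the space of bounded measurable functions and $\mathcal P$ the set of probability measures.

The designer specifies a nonempty set $P\subseteq\mathcal P$ of possible *beliefs* and a nonempty family $S$ of *target securities*. These are measurable functions $\Omega\to[0,1]$. Any uniformly bounded family can be rescaled to this range. We identify events with their indicators and write
$$\|p-q\|_S=\sup_{s\in S}\big|E_p[s]-E_q[s]\big|.$$

A *cost function* is a convex function $C:B\to\mathbb R$ on a linear space $B$ with $S\subseteq B\subseteq\mathbf B$. The market is *complete* if $B=\mathbf B$. It opens with liability $0$. At liability $\ell$ it sells a portfolio $b$ for $C(\ell+b)-C(\ell)$ and moves to $\ell+b$. The *ask* and *bid* prices of $b$ are
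$$\nabla^\pm C(\ell;b)=\lim_{\tau\to0^\pm}\frac{C(\ell+\tau b)-C(\ell)}{\tau}.$$
When they agree, $b$ *has a price* at $\ell$. The market is *arbitrage-free* if $C(\ell+b)-C(\ell)\ge\inf b$ for all $\ell,b\in B$. An arbitrage-free cost function is $1$-Lipschitz in the supremum norm.

**Property 1 (Bounded Loss).** *The market has loss at most $L$ if $\ell(\omega)-C(\ell)+C(0)\le L$ for all $\ell\in B$ and $\omega\in\Omega$.*

### 2.2. Stability

For a belief $p$, define
$$V(p)=\sup_{\ell\in B}\big(E_p[\ell]-C(\ell)\big),\qquad D(p,\ell)=V(p)-E_p[\ell]+C(\ell).$$
The *remaining profit* $D(p,\ell)\ge0$ is the supremum of the expected gains available at $\ell$ to a trader with belief $p$.

**Property 2 (Stability).** *For every $p\in P$, the value $V(p)$ is finite, and for every $\epsilon>0$ there is $\delta>0$ such that*
$$D(p,\ell)\le\delta\quad\Longrightarrow\quad\big|\nabla^\pm C(\ell;s)-E_p[s]\big|\le\epsilon\ \text{ for all }s\in S.$$

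At $D(p,\ell)=0$ this is strict incentive compatibility for the target securities. Stability also covers traders who stop short of the optimum. For example, if successive traders with belief $p$ each capture a fixed fraction of the remaining profit, then prices converge uniformly over $S$.

Stability also limits manipulation. Moving the market from an optimal liability to $\ell$ costs $D(p,\ell)$ in expectation. Distorting any target price by more than $\epsilon$ therefore costs more than $\delta$.

### 2.3. Uniform Expressiveness

Chen et al. [2013] ask that each belief be reflected by the prices at some liability. With infinitely many securities, one may also ask that some positive order size can be filled near the quoted price, whichever target security is ordered.

**Property 3 (Uniform Expressiveness).** *For every $p\in P$ there is $\ell_p\in B$ attaining $V(p)$ such that*
$$\lim_{\tau\to0}\ \sup_{s\in S}\left|\frac{C(\ell_p+\tau s)-C(\ell_p)}{\tau}-E_p[s]\right|=0.$$

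Property 2 concerns incentives and Property 3 concerns liquidity. We will see that they are achievable in exactly the same cases.

### 2.4. General Mechanisms

Our negative results are not specific to cost functions. A *contract* is a pair $(g,a)$. Here $g:\Omega\to[-\infty,\infty]$ is a measurable payment, and $a:S\to\mathbb R$ lists the estimates announced if the trader selects the contract.

A *mechanism* is a set of contracts such that, for every $p\in P$, each $E_p[g]$ is well defined and $V(p)=\sup_{(g,a)}E_p[g]$ is finite. A contract is *$\delta$-optimal* for $p$ if $E_p[g]\ge V(p)-\delta$. The mechanism is *stable* if for every $p\in P$ and $\epsilon>0$ there is $\delta>0$ such that every $\delta$-optimal contract satisfies $\sup_{s\in S}|a(s)-E_p[s]|\le\epsilon$. We call such a $\delta$ a *tolerance* for $(p,\epsilon)$.

A mechanism has *bounded contracts* if each payment $g$ is bounded. No common bound is required. A stable cost function gives a stable mechanism with bounded contracts, namely the pairs $\big(\ell-C(\ell),\nabla^+C(\ell;\cdot)\big)$.

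## 3. CHARACTERIZING STABLE MARKET MAKERS

### 3.1. Regularizers: Mathematical Background

For a finite measurable partition $\pi$, let $\|p-q\|_\pi=\sum_{A\in\pi}|p(A)-q(A)|$. Cells may be empty. We use two standard approximations.

**Fact 1.**

*(1) Given finitely many $g_j\in\mathbf B$ and $\theta>0$, there are $\pi$ and $\eta>0$ such that $\|p-q\|_\pi\le\eta$ implies $|E_p[g_j]-E_q[g_j]|\le\theta$ for all $j$.*

*(2) Given $p\in\mathcal P$, a measurable partition $A_1,\dots,A_N$, and $\theta>0$, there is a partition $B_1,\dots,B_N$ into members of $\mathcal A$ with $p\big(\bigcup_i(A_i\cap B_i)\big)\ge1-\theta$.*

The first follows by approximating each $g_j$ uniformly by a simple function. For the second, approximate each $A_i$ in $p$-measure by a member of $\mathcal A$, make these sets disjoint, and add the remainder to the last one.

Call $R:\mathcal P\to[0,L]$ a *regularizer* if each $p\in\mathcal P$ has a *supporting liability* $\ell_p\in\mathbf B$, meaning that
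$$E_p[\ell_p]=R(p)\quad\text{and}\quad E_q[\ell_p]\le R(q)\ \text{ for all }q\in\mathcal P.$$
A regularizer is convex. Its *midpoint gap* is
$$\Delta(p,q)=R(p)+R(q)-2R\big(\tfrac{p+q}2\big).$$
We say $R$ is *rotund at $p$* if $\Delta(p,q_n)\to0$ implies $\|p-q_n\|_S\to0$ for every sequence $(q_n)$ in $\mathcal P$.

**Lemma 1 (From Regularizers to Markets).** *Let $R:\mathcal P\to[0,L]$ be a regularizer. The complete market*
$$C(\ell)=\sup_{q\in\mathcal P}\big(E_q[\ell]-R(q)\big)\tag{1}$$
*is arbitrage-free, has loss at most $L$, and satisfies $V=R$ and*
$$\Delta(p,q)\le D(p,\ell)+D(q,\ell)\quad\text{for all }p,q,\ell.\tag{2}$$
*Suppose $p,\epsilon,\delta$ are such that $\Delta(p,q)\le4\delta$ implies $\|p-q\|_S\le\epsilon$. Then, whenever $D(p,\ell)\le\delta$, $s\in S$, and $0<|\tau|\le\delta$,*
$$\left|\frac{C(\ell+\tau s)-C(\ell)}\tau-E_p[s]\right|\le\epsilon.\tag{3}$$
*In particular, if $R$ is rotund at every $p\in P$, then $C$ is stable and uniformly expressive.*

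*Proof.* Convexity and the absence of arbitrage are immediate from (1). Taking $q$ to be a point mass gives $C(\ell)\ge\ell(\omega)-L$. Since $C(0)\le0$, the loss is at most $L$.

Equation (1) gives $V\le R$. A supporting liability has $C(\ell_p)=0$, so $V(p)=R(p)$ and $\ell_p$ attains this value. With $m=(p+q)/2$, we have
$$\Delta(p,q)=D(p,\ell)+D(q,\ell)-2D(m,\ell),$$
which proves (2).

Now let $\ell'$ be either $\ell$ or $\ell+\tau s$. Since $D(p,\cdot)$ is $2$-Lipschitz, $D(p,\ell')\le3\delta$. Any $q$ that comes within $\delta$ of the supremum defining $C(\ell')$ has $D(q,\ell')\le\delta$. By (2), it lies in $U=\{q:\|p-q\|_S\le\epsilon\}$.

Both suprema may therefore be restricted to $U$. On $U$, the two objectives differ by $\tau E_q[s]$, which is within $|\tau|\epsilon$ of $\tau E_p[s]$. This proves (3). Letting $\tau\to0^\pm$ gives stability, and taking $\ell=\ell_p$ gives uniform expressiveness. $\square$

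We build regularizers from simpler functions. An *envelope* is a function $\phi(p)=\sup_{g\in G}E_p[g]$ on $\mathcal P$, where $G$ is any nonempty set of measurable functions $\Omega\to[0,1]$. The next lemma is proved in the appendix.

**Lemma 2 (Sums of Squared Envelopes).** *Let $\phi_1,\phi_2,\dots$ be envelopes, and let $w_k>0$ sum to $L$. Then $R=\sum_kw_k\phi_k^2$ is a regularizer, with supporting liabilities taking values in $[-L,L]$. For every $k$,*
$$\Delta(p,q)\ge\tfrac12w_k\big(\phi_k(p)-\phi_k(q)\big)^2.\tag{4}$$
*If $\Delta(p,q_n)\to0$, then both $\phi_k(q_n)$ and $\phi_k\big(\frac{p+q_n}2\big)$ converge to $\phi_k(p)$.*

### 3.2. A Characterization for Arbitrary Sets of Beliefs

Call $Q\subseteq\mathcal P$ *$\epsilon$-determined* if for each $p\in Q$ there are a finite measurable partition $\pi$ and $\eta>0$ such that
$$q\in Q,\ \ \|p-q\|_\pi\le\eta\quad\Longrightarrow\quad\|p-q\|_S\le\epsilon.$$
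In words, finitely many events chosen with $p$ in mind distinguish $p$ from the members of $Q$ that disagree with it substantially on $S$. We say $(P,S)$ is *piecewise determined* if, for every $\epsilon>0$, the set $P$ is a countable union of $\epsilon$-determined sets. The pieces need not be convex or measurable.

**Theorem 1 (Stable Elicitation Characterization).** *Let $\mathcal F$ be countably generated, let $P\subseteq\mathcal P$, and let $S$ be a family of measurable functions into $[0,1]$. The following are equivalent.*

*(a) $(P,S)$ is piecewise determined.*

*(b) For every $L>0$, some complete, arbitrage-free cost function market maker with loss at most $L$ is stable and uniformly expressive.*

*(c) Some mechanism with bounded contracts is stable.*

*(d) Some cost function, with or without bounded loss, is uniformly expressive.*

*In (b) one can also require that each member of a prescribed countable set of portfolios has a price at every liability.*

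The construction rewards a trader for exhibiting a *certificate*: an event that she considers nearly certain and that pins down her belief within its piece. There may be uncountably many certificates, but one envelope accounts for all the certificates of a piece. This is why a finite subsidy suffices.

*Proof.* Clearly (b) implies (c) and (d). We show that (a) implies (b), and then that each of (c) and (d) implies (a).

**Part 1: Sufficiency.** Fix $\epsilon\in(0,1)$. We first cover $P$ by countably many nonempty sets $Q$, each equipped with a number $\gamma\in(0,1)$ and events $(F_r)_{r\in Q}$, such that for all $q,r\in Q$,
$$r(F_r^c)\le\epsilon\gamma,\qquad\text{and}\qquad q(F_r^c)\le\gamma\ \Longrightarrow\ \|q-r\|_S\le\epsilon.\tag{5}$$

It suffices to cover a single $\epsilon$-determined set. For each member $r$, take the partition $A_1,\dots,A_N$ and the number $\eta$ from the definition. Choose a rational $\gamma\in(0,1)$ with $6\gamma\le\eta$. By Fact 1, choose a partition $B_1,\dots,B_N$ from $\mathcal A$ such that
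$$F_r=\bigcup_i(A_i\cap B_i)\quad\text{satisfies}\quad r(F_r^c)\le\epsilon\gamma.$$
Choose a rational vector $v$ with $\sum_i|r(B_i)-v_i|\le\gamma$. Group the beliefs according to the data $(\gamma,B_1,\dots,B_N,v)$. There are countably many groups.

The two partitions agree on $F_r$, so $\sum_i|x(A_i)-x(B_i)|\le2x(F_r^c)$ for every $x\in\mathcal P$. If $q$ belongs to the group of $r$ and $q(F_r^c)\le\gamma$, then
$$\sum_i|q(A_i)-r(A_i)|\le2q(F_r^c)+\sum_i|q(B_i)-r(B_i)|+2r(F_r^c)\le6\gamma\le\eta.$$
This proves (5).

For each group $Q$, define two functions on all of $\mathcal P$:
$$\phi_Q(x)=\sup_{r\in Q}x(F_r),\qquad\psi_Q(x)=\sup_{r\in Q}\big(\gamma\|x-r\|_S-x(F_r^c)\big).$$
The first is an envelope. The second is the supremum of the expectations of the functions $\pm\gamma(s-E_r[s])-\mathbf 1_{F_r^c}$. These take values in $[-2,1]$, so $(\psi_Q+2)/3$ is an envelope. For $p\in Q$,
$$\phi_Q(p)\ge1-\epsilon\gamma,\qquad\psi_Q(p)\le\epsilon\gamma.\tag{6}$$
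The first inequality follows by taking $r=p$. For the second, use (5) when $p(F_r^c)\le\gamma$, and use $\|p-r\|_S\le1$ otherwise.

Collect these envelopes over all groups and all $\epsilon=\frac12,\frac13,\dots$, and form $R$ as in Lemma 2. We claim that $R$ is rotund at every $p\in P$.

Suppose $\Delta(p,q_n)\to0$, where the $q_n\in\mathcal P$ are arbitrary. Fix one of these values of $\epsilon$ and a corresponding group $Q$ containing $p$. By Lemma 2 and (6), for large $n$,
$$\phi_Q\big(\tfrac{p+q_n}2\big)>1-2\epsilon\gamma,\qquad\psi_Q(q_n)<2\epsilon\gamma.$$
The first inequality gives an $r\in Q$, depending on $n$, with $p(F_r^c)+q_n(F_r^c)<4\epsilon\gamma$. Hence
$$\begin{aligned}\gamma\|p-q_n\|_S&\le\gamma\|p-r\|_S+\gamma\|q_n-r\|_S\\&\le\psi_Q(p)+\psi_Q(q_n)+p(F_r^c)+q_n(F_r^c)<7\epsilon\gamma.\end{aligned}$$
This proves the claim, and Lemma 1 gives (b).

For the final assertion, rescale each prescribed portfolio $b$ to take values in $[0,1]$. Include $x\mapsto E_x[b]$ among the envelopes, with some weight $w>0$. The preceding argument is unaffected. By (4), inequality (3) holds for the family $\{b\}$ with $\delta=w\epsilon^2/8$, for every $p\in\mathcal P$. By (1), every liability $\ell$ has some $p$ with $D(p,\ell)\le\delta$. The spread on $b$ at $\ell$ is therefore at most $2\epsilon$ for every $\epsilon>0$, and so is zero.

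**Part 2: Necessity.** Fix $\epsilon>0$ and assume (c). For each $p\in P$, choose a rational tolerance $\delta$ for $(p,\epsilon/2)$ and a $(\delta/3)$-optimal contract $(g_p,a_p)$. Group the beliefs by the pair $(\delta,\lfloor3V(p)/\delta\rfloor)$.

Given $p$, choose $\pi$ and $\eta$ such that $\|p-q\|_\pi\le\eta$ implies $|E_p[g_p]-E_q[g_p]|\le\delta/3$. If such a $q$ is in the group of $p$, then
$$E_q[g_p]\ge V(p)-2\delta/3\ge V(q)-\delta.$$
So $a_p$ is within $\epsilon/2$ of the expectations of both beliefs, and $\|p-q\|_S\le\epsilon$. Each group is thus $\epsilon$-determined.

Now assume (d). For each $p\in P$, choose a rational $\tau>0$ such that the supremum in Property 3 is at most $\epsilon/3$ at both $\tau$ and $-\tau$. Put $g_p=\ell_p-C(\ell_p)$, so that $E_p[g_p]=V(p)$. Inserting $\ell_p\pm\tau s$ in the definition of $V(q)$, and taking the supremum over $s$ and the sign, gives
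$$V(q)\ge E_q[g_p]+\tau\|p-q\|_S-\tau\epsilon/3.$$
Group the beliefs by $(\tau,\lfloor3V(p)/(\tau\epsilon)\rfloor)$. Choose $\pi$ and $\eta$ such that $\|p-q\|_\pi\le\eta$ implies $|E_q[g_p]-V(p)|\le\tau\epsilon/3$. For such a $q$ in the group of $p$, the last display gives $\|p-q\|_S\le\epsilon$. $\square$

### 3.3. Unrestricted Beliefs

The family $S$ is a *universal Glivenko–Cantelli class* if, for every $p\in\mathcal P$ and independent draws $\omega_1,\omega_2,\dots$ from $p$,
$$\sup_{s\in S}\Big|\frac1n\sum_{i\le n}s(\omega_i)-E_p[s]\Big|\to0\quad\text{almost surely.}$$
It is *pointwise separable* if it has a countable subset that is dense in the topology of pointwise convergence. Every countable family qualifies. So do the closed intervals, boxes, halfspaces, balls, and convex sets of $\mathbb R^d$.

**Fact 2** (van Handel [2013], Theorem 1.3). *Let $S$ be a pointwise separable, uniformly bounded family of measurable functions on a standard Borel space. The following are equivalent.*

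*(1) $S$ is a universal Glivenko–Cantelli class.*

*(2) For every $p\in\mathcal P$ and $\epsilon>0$, there are finitely many pairs of measurable functions $f_j^-\le f_j^+$ with $E_p[f_j^+-f_j^-]\le\epsilon$ such that each $s\in S$ satisfies $f_j^-\le s\le f_j^+$ everywhere for some $j$.*

*(3) There are no $\alpha<\beta$ and $s_1,s_2,\ldots\in S$ with the following property: for every $x\in\{0,1\}^{\mathbb N}$, some outcome $\omega$ satisfies*
$$s_i(\omega)<\alpha\ \text{ whenever }x_i=0,\qquad s_i(\omega)>\beta\ \text{ whenever }x_i=1.\tag{7}$$

**Theorem 2 (Glivenko–Cantelli Characterization).** *Let $(\Omega,\mathcal F)$ be standard Borel, let $P=\mathcal P$, and let $S$ be a pointwise separable family of measurable functions into $[0,1]$. The following are equivalent.*

*(a) $S$ is a universal Glivenko–Cantelli class.*

*(b) For every $L>0$, some complete, arbitrage-free cost function market maker with loss at most $L$ is stable and uniformly expressive.*

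*(c) Some mechanism, with bounded or unbounded payments, is stable.*

*(d) Some cost function, with or without bounded loss, is uniformly expressive.*

*If $S$ is countable, the market in (b) can be chosen so that every target security has a price at every liability.*

To show that (c) implies (a), we must handle mechanisms whose values and tolerances vary arbitrarily with the belief. We do this with a coloring lemma.

A *cube* is a subset $c\subseteq\{0,1\}^{\mathbb N}$ obtained by freezing some coordinates and leaving infinitely many free. Let $\mu_c$ be the measure on $c$ under which the free coordinates are independent fair bits. Write $\mu$ for this measure on the whole space. The following lemma is folklore, and the appendix contains a proof.

**Lemma 3.** *Every Borel set of positive $\mu$-measure contains a $\mu$-null cube.*

**Lemma 4 (Coloring Cubes).** *Assign to each cube $c$ a color from a countable set and a $\mu_c$-integrable Borel function $g_c$ with values in $[-\infty,\infty]$. Then there are a cube $c$, a coordinate $i$, and cubes $d_0,d_1\subseteq c$ such that, for $j=0,1$:*

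*(1) $d_j$ has the color of $c$, and $\mu_c(d_j)=0$;*

*(2) coordinate $i$ is frozen to $j$ in $d_j$;*

*(3) $g_c$ is bounded on $d_j$, and $\int g_c\,\mathrm d\mu_{d_j}\ge\int g_c\,\mathrm d\mu_c$.*

*Proof.* Write $d\le_kc$ if $d\subseteq c$ and the first $k$ free coordinates of $c$ are free in $d$. This relation is transitive, and $\le_{k+1}$ implies $\le_k$. Number the colors by positive integers. We claim there are a color $k$ and a cube $b$ such that
$$\text{for every }b'\le_kb,\text{ some }d\le_kb'\text{ has color }k.\tag{8}$$

Suppose not. Starting from $b_0=\{0,1\}^{\mathbb N}$, choose $b_k\le_kb_{k-1}$ such that no $d\le_kb_k$ has color $k$. The first $k$ free coordinates of $b_k$ are never frozen later. Thus $d=\bigcap_kb_k$ is a cube, and $d\le_kb_k$ for every $k$. Then $d$ has no color, a contradiction.

Fix $k$ and $b$ as in (8), and take $c\le_kb$ of color $k$. Write the points of $c$ as $(u,y)$, where $u\in\{0,1\}^k$ lists the first $k$ free coordinates and $y\in\{0,1\}^{\mathbb N}$ lists the others. Let
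$$t=\int g_c\,\mathrm d\mu_c,\qquad h(y)=2^{-k}\sum_ug_c(u,y).$$
For $\mu$-almost every $y$, all terms of this sum are finite, and $\int h\,\mathrm d\mu=t$. Hence, for some finite $M$, the set
$$\{y:\ \max_u|g_c(u,y)|\le M\ \text{ and }\ h(y)\ge t\}$$
has positive measure. By Lemma 3, it contains a null cube $e$.

Put $c'=\{0,1\}^k\times e$. Then $c'\le_kc$, $\mu_c(c')=0$, and $g_c$ is bounded on $c'$. Every $d\le_kc'$ has the form $\{0,1\}^k\times e'$ with $e'\subseteq e$, and so
$$\int g_c\,\mathrm d\mu_d=\int h\,\mathrm d\mu_{e'}\ge t.$$

Let $i$ be the $(k+1)$st free coordinate of $c'$. Freezing it to $j$ gives a cube $c'_j\le_kc'\le_kb$. By (8), some $d_j\le_kc'_j$ has color $k$. These cubes have all three properties. $\square$

*Proof of Theorem 2.* Assume (a). Given $p$ and $\epsilon$, take the pairs from Fact 2(2) at accuracy $\epsilon/2$ and truncate them to $[0,1]$. By Fact 1, choose $\pi$ and $\eta$ so that $\|p-q\|_\pi\le\eta$ implies $|E_p[f_j^\pm]-E_q[f_j^\pm]|\le\epsilon/2$ for all $j$. For such a $q$, if $f_j^-\le s\le f_j^+$, then
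$$E_q[s]-E_p[s]\le E_q[f_j^+]-E_p[f_j^-]\le\epsilon.$$
The reverse difference is bounded in the same way. So $\mathcal P$ itself is $\epsilon$-determined, and Theorem 1 gives (b) and the final assertion. Theorem 1 also shows that (b) and (d) are equivalent and imply (c).

It remains to show that (c) implies (a). Suppose a stable mechanism exists and (a) fails. Take $\alpha<\beta$ and $(s_i)$ with the property described in Fact 2(3).

The pairs $(x,\omega)$ satisfying (7) form a Borel set with a nonempty section over every $x$. The Jankov–von Neumann theorem [Kechris 1995, Theorem 18.1] gives a universally measurable map $\xi$ such that $\omega=\xi(x)$ satisfies (7) for every $x$. This map is Borel on a Borel set of full $\mu$-measure, and hence on some cube by Lemma 3. Discard the frozen coordinates of that cube and the corresponding $s_i$, and renumber. We may then assume that $\xi$ is Borel on all of $\{0,1\}^{\mathbb N}$.

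For each cube $c$, let $p_c$ be the image of $\mu_c$ under $\xi$. Set $\epsilon=(\beta-\alpha)/3$. Choose a rational tolerance $\delta_c$ for $(p_c,\epsilon)$ and a contract $(g_c,a_c)$ that is $(\delta_c/2)$-optimal for $p_c$. Its expected payment is finite, so $g_c\circ\xi$ is $\mu_c$-integrable. Color $c$ by $(\delta_c,\lfloor2V(p_c)/\delta_c\rfloor)$.

Apply Lemma 4 to the functions $g_c\circ\xi$, obtaining $c,d_0,d_1$ and $i$. The three cubes share a tolerance $\delta$, and
$$E_{p_{d_j}}[g_c]\ge E_{p_c}[g_c]\ge V(p_c)-\delta/2\ge V(p_{d_j})-\delta.$$
One contract is therefore $\delta$-optimal for both $p_{d_0}$ and $p_{d_1}$. By (7), $E_{p_{d_0}}[s_i]\le\alpha$ and $E_{p_{d_1}}[s_i]\ge\beta$. Stability now gives $\beta-\epsilon\le a_c(s_i)\le\alpha+\epsilon$, which is impossible. $\square$

Theorem 2 gives stable markets for every pointwise separable class of events of finite VC dimension [van Handel 2013, Theorem 1.6]. It also covers all subsets of a countably infinite outcome space, a class of infinite VC dimension.

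It rules out the closed convex subsets of the plane. Under the uniform distribution on a circle, the convex hull of a sample has empirical frequency one and probability zero.

The separability hypothesis cannot simply be dropped. The finite subsets of $[0,1]$ are not a universal Glivenko–Cantelli class, but Theorem 1 applies to them. Group beliefs whose total atomic masses agree to within $\epsilon$. Given $p$, let $\pi$ isolate finitely many atoms carrying all but $\epsilon$ of its atomic mass. A belief $q$ in the same group with $\|p-q\|_\pi\le\epsilon$ has atomic mass at most $3\epsilon$ elsewhere. Hence $\|p-q\|_S\le4\epsilon$.

### 3.4. Spreads, Side Bets, and Tolerances

The framework of Chen et al. [2013] requires every offered portfolio to have a price at every liability, and these prices to agree with a countably additive belief. Our markets guarantee such agreement for the target securities at optimal liabilities, and are arbitrage-free everywhere. The following proposition explains this difference and two other features of the construction. It is proved in the appendix.

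**Proposition 1.** *Let $C:B\to\mathbb R$ be an arbitrage-free cost function.*

*(1) If $\mathcal F$ is infinite and $C$ is complete with bounded loss, then some portfolio has no price at some liability.*

*Now let $\Omega=[0,1]$, let $P=\mathcal P$, let $S$ consist of the intervals with rational endpoints, and suppose $C$ is stable.*

*(2) $B$ is not separable in the supremum norm. In particular, it is not contained in the closed span of $S$.*

*(3) If $C$ has bounded loss, then no single $\delta>0$ satisfies Property 2 at $\epsilon=1/3$ for all beliefs.*

## 4. STABLE COST FUNCTIONS FOR [0, 1]

### 4.1. Betting on Intervals

Let $F_p$ be the distribution function of a belief $p$ on $[0,1]$. The regularizer $\int_0^1F_p^2$ gives the unstable market described in the introduction. To check this, let $p$ and $q$ be the point masses at $1/2$ and $1/2+\eta$. The liability
$$\ell_q(\omega)=2\int_\omega^1F_q-\int_0^1F_q^2$$
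supports $q$, and $D(p,\ell_q)=\int_0^1(F_p-F_q)^2=\eta$. Since $q$ attains the supremum in (1) at $\ell_q$, the ask price of $(1/2,1]$ there is one.

For intervals, the general construction can be replaced by a single extra term. Both terms below appear in Chen et al. [2013], in two different markets.

**Theorem 3 (A Stable Interval Market).** *Let $\Omega=[0,1]$, let $P=\mathcal P$, and let $S$ be the family of all intervals. The market (1) with*
$$R(p)=\frac12\int_0^1F_p(t)^2\,\mathrm dt+\frac12\sum_\omega p(\{\omega\})^2$$
*has loss at most $1$ and is stable and uniformly expressive.*

*Proof.* We have $0\le R\le1$ and $R(p)=\frac12\langle p,p\rangle$ for the positive semidefinite form
$$\langle p,q\rangle=\int_0^1F_pF_q+\sum_\omega p(\{\omega\})q(\{\omega\}).$$
The liability $\ell_p(\omega)=\int_\omega^1F_p+p(\{\omega\})-R(p)$ supports $p$, because
$$E_q[\ell_p]=R(q)-\tfrac12\langle p-q,p-q\rangle.$$
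Also, $\Delta(p,q)=\frac14\langle p-q,p-q\rangle$.

Suppose $\Delta(p,q_n)\to0$. Then $F_{q_n}\to F_p$ in $L^2$. By monotonicity, for every $t$,
$$\limsup_nF_{q_n}(t)\le F_p(t),\qquad\liminf_nF_{q_n}(t-)\ge F_p(t-).$$
The second term of the form gives $q_n(\{t\})\to p(\{t\})$. Together these facts imply $F_{q_n}(t)\to F_p(t)$ and $F_{q_n}(t-)\to F_p(t-)$.

Choose a finite grid containing $0$ and $1$ whose open gaps each have $p$-mass at most $\epsilon$. Convergence at the grid points and monotonicity give $\limsup_n\sup_t|F_{q_n}(t)-F_p(t)|\le\epsilon$. Thus $R$ is rotund at $p$, and Lemma 1 applies. $\square$

### 4.2. Betting on All Events

When $S=\mathcal F$, the distance $\|p-q\|_S$ is total variation. On $[0,1]$ this family contains the binary digits, so Theorem 2 rules out stability for unrestricted beliefs. Theorem 1 nevertheless allows large sets of beliefs.

**Theorem 4 (Sums of Densities).** *Let $\mathcal F$ be countably generated and let $S=\mathcal F$. Fix measures $\nu_1,\nu_2,\dots$, not necessarily $\sigma$-finite. Let $P$ be any set of probability measures of the form $\sum_kf_k\nu_k$, with $f_k:\Omega\to[0,\infty)$ measurable. Then for every $L>0$, some complete, arbitrage-free market with loss at most $L$ is stable and uniformly expressive.*

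*Proof.* Fix $\epsilon>0$. Consider the countably many measures
$$\kappa=\sum_{j\le J}v_j\,\nu_{k_j}|_{B_j},$$
where $J$ is finite, the $v_j$ are positive rationals, and the $B_j\in\mathcal A$ are disjoint. Let $Q_\kappa$ consist of the $p\in P$ for which some event $H_p$ satisfies
$$\kappa|_{H_p}\le p,\qquad\kappa(H_p)\ge1-\epsilon.$$

Suppose $p,q\in Q_\kappa$ and $|p(H_p)-q(H_p)|\le\epsilon$. Then $q(H_p)\ge1-2\epsilon$. The nonnegative measure $q-\kappa|_{H_q}$ has mass at most $\epsilon$, so $\kappa(H_p\cap H_q)\ge1-3\epsilon$. Both beliefs dominate $\kappa|_{H_p\cap H_q}$, so their total variation distance is at most $3\epsilon$. Thus $Q_\kappa$ is $3\epsilon$-determined.

It remains to show that these sets cover $P$. Given $p=\sum_kf_k\nu_k$, let $u_k$ be the density of $f_k\nu_k$ with respect to $p$. The sets $\{u_k>0,\ f_k>0\}$ cover $p$-almost all of $\Omega$. On the $k$th set, $p$ equals $(f_k/u_k)\nu_k$.

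Make these sets disjoint, keep finitely many, and approximate the densities from below by rational simple functions. This yields disjoint events $A_1,\dots,A_J$ and a measure $\sum_jv_j\nu_{k_j}|_{A_j}\le p$ of mass at least $1-\epsilon/2$.

By Fact 1, choose disjoint $B_j\in\mathcal A$ with $\sum_jp(A_j\setminus B_j)\le\epsilon/2$. Then $H_p=\bigcup_j(A_j\cap B_j)$ shows that $p\in Q_\kappa$ for the corresponding $\kappa$. Theorem 1 finishes the proof. $\square$

For example, take the Hausdorff measures of dimensions $0,1,\dots,d$ on $\mathbb R^d$. A single market then elicits, in total variation, every mixture of atoms, ordinary densities, and densities on rectifiable curves and surfaces. The designer need not know the curves and surfaces in advance.

Following Chen et al. [2013], let $\mathcal P_{practical}$ be the set of beliefs on $[0,1]$ with no singular continuous part. Call $P$ *relabeling invariant* if it is closed under taking images by Borel automorphisms of $[0,1]$ that preserve Lebesgue measure $\lambda$. This is a condition on the beliefs only. The mechanism may treat outcomes asymmetrically.

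**Theorem 5 (Maximality of the Practical Beliefs).** *Let $\Omega=[0,1]$, let $S$ consist of all Borel events, and let $P$ be relabeling invariant. A stable mechanism exists if and only if $P\subseteq\mathcal P_{practical}$. In that case, a stable cost function market maker exists with arbitrarily small loss.*

*Proof.* For sufficiency, apply Theorem 4 to counting measure and $\lambda$.

For necessity, suppose a stable mechanism exists and $P$ contains $p=p'+\theta\rho$. Here $\theta>0$, $\rho$ is a singular continuous probability measure, and $p'$ is the sum of the atomic and absolutely continuous parts of $p$. Choose a Borel set $N$ with $\rho(N)=1$ and $\lambda(N)=p'(N)=0$. This set is uncountable, so there is a Borel isomorphism $\xi:\{0,1\}^{\mathbb N}\to N$.

Any two atomless probability measures on a standard Borel space are related by a Borel automorphism [Kechris 1995, Theorem 17.41]. For each cube $c$, some automorphism of $N$ therefore sends $\rho$ to $\xi_*\mu_c$. Extended by the identity, it preserves $\lambda$ and $p'$. Hence
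$$p_c=p'+\theta\,\xi_*\mu_c\in P.$$

Choose tolerances, contracts, and colors for these beliefs as in the proof of Theorem 2, with $\epsilon=\theta/3$. Lemma 4 gives cubes $d\subseteq c$ of the same color, with $\mu_c(d)=0$ and $E_{p_d}[g_c]\ge E_{p_c}[g_c]$. The common part $p'$ contributes the same finite amount to both sides.

As before, $(g_c,a_c)$ is within tolerance for both beliefs. But the event $\xi(d)$ has probability $0$ under $p_c$ and $\theta$ under $p_d$. No estimate is within $\theta/3$ of both. $\square$

## 5. STABLE COST FUNCTIONS AND SCORING RULES

A *scoring rule* assigns to each report $q\in\mathcal P$ a measurable payment $\sigma_q:\Omega\to[-\infty,\infty]$. We assume that every $E_p[\sigma_q]$ is well defined and that every truthful expected score $E_p[\sigma_p]$ is finite. The *divergence* of the rule is
$$\operatorname{div}(p,q)=E_p[\sigma_p]-E_p[\sigma_q].$$
The rule is *proper* if the divergence is nonnegative, and *strictly proper* if it is positive whenever $q\ne p$ [Gneiting and Raftery 2007].

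A proper rule is a mechanism with contracts $(\sigma_q,E_q[\cdot])$. It is stable precisely when $\operatorname{div}(p,q_n)\to0$ implies $\|p-q_n\|_S\to0$ for each $p\in P$.

**Theorem 6 (Stable Scoring Rules).**

*(1) In the setting of Theorem 1, a stable, strictly proper scoring rule with values in $[-1,1]$ exists if and only if $(P,S)$ is piecewise determined.*

*(2) In the setting of Theorem 2, such a rule exists if $S$ is a universal Glivenko–Cantelli class. Otherwise no proper scoring rule is stable, bounded or not.*

*(3) For every proper scoring rule on all probability measures of an uncountable standard Borel space, there are a belief $p$, an event $A$, and reports $q_n$ with*
$$p(A)=1,\qquad q_n(A)=0\ \text{ for all }n,\qquad\operatorname{div}(p,q_n)\to0.$$

*Proof.* Necessity in (1) follows from Theorem 1. For sufficiency, take the regularizer constructed there with $L=1$, including the envelopes $x\mapsto x(A)$ for $A\in\mathcal A$. Let $\sigma_q$ be the supporting liability $\ell_q$ from Lemma 2. By (2),
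$$\operatorname{div}(p,q)=D(p,\ell_q)\ge\Delta(p,q).$$
The right side is positive for $p\ne q$ by (4), since $\mathcal A$ determines probability measures. Rotundity gives stability. Part (2) now follows from Theorems 1 and 2.

For (3), identify $\Omega$ with $\{0,1\}^{\mathbb N}$ and suppose the conclusion fails. Countably many measures singular to $p$ all vanish on a common event of $p$-probability one. So each $p$ has a rational $\delta>0$ such that $\operatorname{div}(p,q)\ge\delta$ for all $q$ singular to $p$.

Color a cube $c$ by $(\delta,\lfloor V(\mu_c)/\delta\rfloor)$, using the $\delta$ of $\mu_c$, and put $g_c=\sigma_{\mu_c}$. Lemma 4 gives cubes $c$ and $d$ of the same color, with $\mu_c$ and $\mu_d$ mutually singular, such that
$$\operatorname{div}(\mu_d,\mu_c)=V(\mu_d)-\int g_c\,\mathrm d\mu_d\le V(\mu_d)-V(\mu_c)<\delta.$$
This contradicts the choice of $\delta$ for $\mu_d$. $\square$

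## 6. CONCLUSION

For uniformly bounded, pointwise separable families on standard Borel spaces, stable elicitation of arbitrary beliefs is possible exactly when the uniform law of large numbers holds for every distribution. Whenever any mechanism achieves it, a complete cost function market does so with arbitrarily small loss. For restricted beliefs on countably generated spaces, piecewise determination gives the corresponding answer for bounded payments.

The general construction is an existence result. We have not shown that its trades can be computed efficiently, that its scores can be chosen jointly measurable in the report and the outcome, or that it can be made Lebesgue unbiased in the sense of Chen et al. [2013]. For intervals, two quadratic terms suffice. It would be useful to find similarly explicit markets for boxes and halfspaces.

## A. OMITTED PROOFS

### A.1. Proof of Lemma 2

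We first show that an envelope $\phi(q)=\sup_{g\in G}E_q[g]$ is supported at each $p$ by a measurable function into $[0,1]$. This is a standard argument with convex combinations.

Choose $g_n\in G$ with $E_p[g_n]\to\phi(p)$. A subsequence converges weakly in $L^2(p)$. By Mazur's lemma, there are finite convex combinations $h_n$ of its successive tails that converge in $L^2(p)$. After passing to a further subsequence, they converge $p$-almost everywhere.

Define $h=\liminf_nh_n$ at every outcome. Bounded convergence gives $E_p[h]=\phi(p)$. For every $q\in\mathcal P$, Fatou's lemma gives
$$E_q[h]\le\liminf_nE_q[h_n]\le\phi(q).$$

Let $h^{(k)}$ be this function for $\phi_k$, and put
$$\ell_p=\sum_kw_k\big(2\phi_k(p)h^{(k)}-\phi_k(p)^2\big).$$
The series converges uniformly, takes values in $[-L,L]$, and satisfies $E_p[\ell_p]=R(p)$. Moreover,
$$E_q[\ell_p]\le\sum_kw_k\big(2\phi_k(p)\phi_k(q)-\phi_k(p)^2\big)\le R(q).$$
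So $R$ is a regularizer.

Finally, with $m=(p+q)/2$,
$$\Delta(p,q)=\sum_kw_k\left[\frac12\big(\phi_k(p)-\phi_k(q)\big)^2+2\left(\Big(\frac{\phi_k(p)+\phi_k(q)}2\Big)^2-\phi_k(m)^2\right)\right].$$
Each $\phi_k$ is convex and nonnegative, so both terms in each bracket are nonnegative. This proves (4) and the two convergence assertions. $\square$

### A.2. Proof of Lemma 3

Let $T_i$ flip coordinate $i$. For every Borel set $K$, we have $\mu(K\,\triangle\,T_iK)\to0$ as $i\to\infty$. Indeed, the flips preserve $\mu$, and $K$ can be approximated in measure by a set depending on finitely many coordinates.

Choose a compact subset $K_0$ of the given set with $\mu(K_0)>0$. Recursively choose $i_n>i_{n-1}+1$, starting from $i_0=0$, so that
$$K_n=K_{n-1}\cap T_{i_n}K_{n-1}$$
has positive measure. The flips commute, so $K_n$ is invariant under $T_{i_1},\dots,T_{i_n}$. The intersection $K=\bigcap_nK_n$ is nonempty, compact, and invariant under every $T_{i_n}$.

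Take $x\in K$. Every finite modification of $x$ on $\{i_1,i_2,\dots\}$ belongs to $K$. Since $K$ is closed, it contains the whole cube through $x$ with these free coordinates. Infinitely many coordinates of this cube are frozen, so it is null. $\square$

### A.3. Proof of Proposition 1

(1) Choose disjoint nonempty events $A_0,A_1,\dots$. The bounded functions $\sum_{i\ge1}x_i\mathbf 1_{A_i}$ form an isometric copy of $\ell_\infty$. On this space, let
$$G(b)=C(b)+C(-b)-2C(0).$$
This function is even, convex, and $2$-Lipschitz, and $G(0)=0$. If the loss is at most $L$, then
$$G(b)\ge\sup b-\inf b-2L\ge\|b\|_\infty-2L,$$
since $b$ vanishes on $A_0$. Thus $\{G\le1\}$ is the unit ball of an equivalent norm.

If all prices existed, $G$ would be Gâteaux differentiable. The ball would then have a unique supporting hyperplane at each boundary point, making the norm Gâteaux differentiable away from zero. Day [1955] proved that $\ell_\infty$ has no such equivalent norm.

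(2) Suppose $B$ has a countable dense subset. Since $D(p,\cdot)$ is continuous, each point mass $p$ has a liability in this subset within its tolerance for $\epsilon=1/3$. Two distinct point masses must share such a liability. They disagree by one on some rational interval, contradicting stability.

(3) Suppose one $\delta$ works for all beliefs. Let $u_I$ be the uniform distribution on a dyadic interval $I$ with halves $I_0$ and $I_1$. The beliefs $u_{I_0}$ and $u_{I_1}$ disagree by one on a target security. Hence
$$D(u_{I_0},\ell)+D(u_{I_1},\ell)>\delta\quad\text{for every }\ell.$$
Since $u_I=(u_{I_0}+u_{I_1})/2$, taking the infimum over $\ell$ gives
$$V(u_{I_0})+V(u_{I_1})-2V(u_I)\ge\delta.$$
Passing to one of the halves therefore increases $V$ by at least $\delta/2$. Repeating this makes $V$ unbounded, whereas loss at most $L$ implies $V\le L-C(0)$. $\square$
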